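# Self-Supervised Disentanglement without Independent Latents

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured data augmentations allow a self-supervised encoder to store content and each style attribute in separate embedding spaces. Eastwood et al. (2023) analyse this approach when content and all augmented styles are jointly independent, so that the alignment and entropy terms of their objective can be optimal together. We remove the independence assumption. For bi-Lipschitz bijective encoders on a compact latent space, a *finite* alignment weight makes every minimizer exactly aligned, under *arbitrary* smooth dependence among the latents. Each minimizer recovers the content and the conditional rank of every scalar style given the content. Encoders within $\varepsilon$ of the minimum recover these ranks with error $O(\sqrt\varepsilon)$, and this exponent is optimal. We also settle the hypothesis of Eastwood et al. that exogenous style variables are recovered when style depends on content. Under symmetric shift augmentations, it holds if and only if the style mechanism has additive noise. It holds for all monotone mechanisms once the entropy is computed on unaugmented data.

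## 1 Introduction

Self-supervised learning (SSL) from augmented views balances two goals. An **alignment** term asks that views of one observation receive the same embedding, and an **entropy** term prevents collapse. This keeps the *content* that augmentations preserve and removes the *style* that they change (von Kügelgen et al., 2021). To keep style as well, Eastwood et al. (2023) add an embedding space for each augmentation and maximize the joint entropy of all spaces. Their identifiability theorem assumes that content and the augmented styles are jointly independent.

However, **attributes of real data are rarely independent**, and mild augmentations do not make them so.

> **Example 1.1 (Color and brightness).** Let the content be the shape of a fruit, and let the styles be its color and brightness. Shape predicts color. For a given shape, color and brightness are still correlated, since both respond to the lighting. Random jitter weakens these dependencies without removing them.

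In this situation **the two terms of the objective conflict**, because an encoder can gain entropy by mixing the styles. The usual identifiability proof exhibits an encoder that is optimal for both terms, and so it no longer applies. We show that the entropy gained by mixing is at most *linear* in the alignment lost. A finite weight on alignment therefore prevents mixing entirely.

**Structure and contributions.** Section 2 recalls the model, and Section 3 describes the representation to be recovered. Section 4 contains the theorems and proofs. Section 5 shows why conditions on the encoders are needed, and Sections 6 and 7 discuss related work and conclude. We contribute the following.

- **Exactness:** The joint-entropy objective separates content and styles without any independence assumption (Thms. 4.1 and 4.3).
- **Stability:** Approximate minimizers are approximately correct, with the optimal exponent. This also gives a finite-sample guarantee (Thm. 4.1 and Cor. 4.2).
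- **Causal interpretation:** We give necessary and sufficient conditions for recovering a style variable and, under symmetric shifts, its exogenous variable (Thm. 4.4).

## 2 Background: Structured augmentations with *independent* latents

The latent vector $z=(c,s_1,\dots,s_M)$ has density $p$ on $\mathcal Z=\mathcal Z_0\times\dots\times\mathcal Z_M$. We take each $\mathcal Z_m\subseteq\mathbb R^{d_m}$ to be a box, that is, a product of intervals, and put $d=\sum_m d_m$. We observe $x=f(z)$, where $f$ is a smooth diffeomorphism onto its image $\mathcal X$.

An augmented view keeps $c$ and replaces each $s_l$ by an independent draw $\tilde s_l\sim k_l(\cdot\mid s_l)$. Write $\tilde p$ for the density of $(c,\tilde s_1,\dots,\tilde s_M)$. There are $M+1$ distributions $p^{(m)}$ over pairs of views $(\tilde x,\tilde x')$. Under $p^{(0)}$, the two views are independent given $z$. Under $p^{(m)}$ with $m\ge1$, they share the draw $\tilde s_m$, and their other draws are independent.

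An encoder $\phi=(\phi_0,\dots,\phi_M)$ maps $\mathcal X$ to $\Omega=\Omega_0\times\dots\times\Omega_M$, where $\Omega_m$ is the unit cube of dimension $d_m$. The cubes are closed if $\mathcal Z$ is compact and open if $\mathcal Z$ is open. The objective is

$$\mathcal L_\lambda(\phi)=\lambda\,\mathcal A(\phi)-H_q(\phi),\qquad \mathcal A(\phi)=\sum_{m=0}^M\mathbb E_{p^{(m)}}\big|\phi_m(\tilde x)-\phi_m(\tilde x')\big| .\tag{2.1}$$

Here $|\cdot|$ is the Euclidean norm, and $H_q(\phi)$ is the differential entropy of $\phi(f(z))$ for $z\sim q$. We allow both $q=\tilde p$ and $q=p$.

Eastwood et al. take $\lambda=1$ and $q=\tilde p$. Besides regularity ($A_1$), they assume that $c,\tilde s_1,\dots,\tilde s_M$ are jointly independent ($A_2$) and that all styles are scalar ($A_3$). Their theorem asserts that, for every smooth minimizer, $\phi_0$ is an invertible function of $c$ and each $\phi_m$ is an invertible function of $s_m$. For $d_0\ge2$ this needs a further condition on the encoder, as Example 5.2 shows. They also hypothesize that if $A_2$ fails and $s_m=f_m(c,u_m)$, then the exogenous variables $u_m$ are recovered instead.

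## 3 Framework: Separating *dependent* latents by conditional ranks

### 3.1 Rank coordinates

The Rosenblatt (1952) map of a density applies successive conditional distribution functions, and sends the density to the uniform law on a cube. Let $R_0$ be the Rosenblatt map of $q(c)$, and let $R_m(c,\cdot)$ be that of $q(s_m\mid c)$. Put

$$R(z)=\big(R_0(c),R_1(c,s_1),\dots,R_M(c,s_M)\big).$$

For a scalar style, $R_m(c,s_m)$ is the **conditional rank** of $s_m$ among observations with content $c$.

Let $\rho$ be the density of $v=R(z)$ for $z\sim q$. By construction,

$$(v_0,v_m)\text{ is uniform on }\Omega_0\times\Omega_m\text{ under }\rho,\quad\text{for every }m\ge1.\tag{3.1}$$

The number $\tau=\int\rho\log\rho$ is the total correlation of the styles given the content. It vanishes exactly when the styles are conditionally independent, that is, when $\rho\equiv1$.

### 3.2 Separating encoders

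**Definition 3.1.** A continuous encoder is *separating* if

$$\phi(f(z))=\big(\psi_0(c),\psi_1(c,s_1),\dots,\psi_M(c,s_M)\big),$$

where $\psi_0$ and all $\psi_m(c,\cdot)$ are homeomorphisms onto their cubes that send $q(c)$ and $q(s_m\mid c)$, respectively, to the uniform law.

One example is $R\circ f^{-1}$. For any separating encoder, $\phi_0$ block-identifies $c$. Each $\phi_m$ is independent of $c$ under $q$, does not involve the other styles, and determines $s_m$ together with $\phi_0$.

If $d_m=1$, then $\psi_m(c,\cdot)$ is monotone, with a direction that is constant in $c$ by continuity. Hence

$$\psi_m=R_m\quad\text{or}\quad\psi_m=1-R_m.\tag{3.2}$$

We measure the distance from this conclusion by

$$\operatorname{err}(\phi)=\sum_{m\ge1:\ d_m=1}\min\Big\{\mathbb E_q(\phi_m\circ f-R_m)^2,\ \mathbb E_q(\phi_m\circ f-1+R_m)^2\Big\}.$$

> **Example 1.1 (continued).** A separating encoder reports the shape, how red the fruit is for its shape, and how bright it is for its shape. The last two outputs are correlated, but changing the brightness leaves the color output unchanged.

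### 3.3 Loss

Write $h=\phi\circ f\circ R^{-1}:\Omega\to\Omega$ and $J=|\det Dh|$. If $h$ is a bi-Lipschitz bijection or a diffeomorphism, a change of variables gives

$$\mathcal L_\lambda(\phi)=\lambda\mathcal A(\phi)+\tau-\int\rho\log J.\tag{3.3}$$

Such an encoder has $\mathcal A=0$ and $J=1$ almost everywhere if it is separating, and its loss is then $\tau$. Integrals and norms $\|\cdot\|_2$ on cubes refer to Lebesgue measure.

## 4 Identifiability Analysis and Causal Interpretation

### 4.1 Beyond independence: exact and stable identifiability

**Theorem 4.1 (Identifiability under arbitrary dependence).** *Assume that*

- *$B_1$. $\mathcal Z$ is compact, $p$ is smooth and positive, and each $k_m$ is smooth with $k_m(s\mid s)>0$ for all $s$;*
- *$B_2$. $\mathcal F$ is a set of $L$-bi-Lipschitz bijections $\mathcal X\to\Omega$ that contains a separating encoder.*

*There are constants $\lambda_0,C<\infty$ and $\gamma>0$, depending only on the model and $L$, such that all $\phi\in\mathcal F$ and $\lambda\ge0$ satisfy*

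$$\mathcal L_\lambda(\phi)-\tau\ \ge\ (\lambda-\lambda_0)\,\mathcal A(\phi)+\gamma\|\log J\|_2^2,\tag{4.1}$$

$$\operatorname{err}(\phi)\ \le\ C\big(\mathcal A(\phi)+\|\log J\|_2^2\big).\tag{4.2}$$

*For every $\lambda>\lambda_0$:*

1. *The minimizers of $\mathcal L_\lambda$ over $\mathcal F$ are exactly the separating encoders in $\mathcal F$.*
2. *If $\phi\in\mathcal F$ is within $\varepsilon$ of the minimum, then $\mathcal A(\phi)+\|\log J\|_2^2+\operatorname{err}(\phi)\le C_\lambda\varepsilon$.*

*For a fixed model, $\lambda_0$, $C$ and $1/\gamma$ grow at most polynomially in $L$.*

**Proof.** Under $B_1$, the density $q$ is smooth and positive. Thus $R$ is a smooth diffeomorphism onto $\Omega$, and $\rho$ is smooth and positive. After multiplying $L$ by a constant, we may assume that $h$ and $g=h^{-1}$ are $L$-Lipschitz. Then $L^{-d}\le J\le L^d$. Below, $C$ and $\gamma$ are positive constants that may change from line to line, with $C$ and $1/\gamma$ always polynomially bounded in $L$.

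Let $\bar h_m$ be the average of $h_m$ over all blocks other than $v_0$ and $v_m$. In particular, $\bar h_0$ depends on $v_0$ only. Each $\bar h_m$ is $L$-Lipschitz with values in $\Omega_m$. Define $\bar g$ in the same way, and put

$$\delta=\int|h-\bar h|.$$

Steps 1 and 2 show that small alignment loss makes both $h$ and $g$ close to their averages. Steps 3 and 4 use this to bound the entropy gain. Step 5 treats scalar styles, and Step 6 identifies the minimizers.

**Step 1.** We show that

$$\delta\le C\mathcal A(\phi).\tag{4.3}$$

Fix $m$. Write the augmented latents of a pair from $p^{(m)}$ as $(a,b)$ and $(a,b')$, where $a$ collects the shared blocks. Let $n$ be the dimension of $b$. If $n=0$, then $h_m=\bar h_m$, so suppose $n\ge1$.

The density of $(a,b,b')$ is continuous and is positive where $b=b'$. By compactness, there is $\kappa>0$ such that it is at least $\kappa$ whenever $|b-b'|\le\kappa$.

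Take an integer $N\ge\operatorname{diam}(\mathcal Z)/\kappa$ and put $b_j=b+\frac jN(b'-b)$. The linear map $(b,b')\mapsto(b_j,b_{j+1})$ has determinant $N^{-n}$. The triangle inequality along $b_0,\dots,b_N$ therefore gives

$$\int\big|\phi_m(f(a,b))-\phi_m(f(a,b'))\big|\,da\,db\,db'\le N^{n+1}\kappa^{-1}\mathcal A(\phi).$$

The shared blocks of $R(a,b)$ depend on $a$ only. Passing to rank coordinates and applying Jensen's inequality yields $\int|h_m-\bar h_m|\le C\mathcal A(\phi)$. Summing over $m$ proves (4.3).

**Step 2.** We show that the inverse is also nearly aligned:

$$\int|g-\bar g|\le C\delta.\tag{4.4}$$

It suffices to treat $\delta\le\delta_*$, for a small constant $\delta_*>0$ chosen below. Since $h-\bar h$ is Lipschitz, we then have

$$2\sup|h-\bar h|\le\theta:=C\delta_*^{1/(d+1)}\le1.$$

Fix $m$. Write $v=(\xi,\zeta)\in P\times Q$, where $\xi=(v_0,v_m)$, or $\xi=v_0$ if $m=0$. Split $h=(h_P,h_Q)$ accordingly, and let $n=\dim Q$. Note that $\bar h_P$ depends on $\xi$ only. Put $e(\xi)=\int_Q|h-\bar h|(\xi,\zeta)\,d\zeta$. We claim that

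$$|\xi-\xi'|\le C\big(|\bar h_P(\xi)-\bar h_P(\xi')|+e(\xi)+e(\xi')\big)\quad\text{for all }\xi,\xi'\in P.\tag{4.5}$$

For $n=0$ this follows directly from the bi-Lipschitz property, so let $n\ge1$.

*Every set $h_Q(\{\xi\}\times Q)$ contains the central cube $Q_*=[\frac14,\frac34]^n$.* Choose $y\in h_P(\{\xi\}\times Q)$ and put $\Gamma=g_P(\{y\}\times Q)$. This compact connected set contains $\xi$. On $\Gamma\times Q$ we have $|h_P-y|\le\theta$, and hence

$$|h_Q(v)-h_Q(v')|\ge|v-v'|/L-2\theta.$$

With $t=4L\theta$, the map $h_Q$ thus sends $t$-separated subsets of $\Gamma\times Q$ injectively to $2\theta$-separated subsets of $Q$. The latter have at most $C\theta^{-n}$ points. Since $\Gamma$ is connected, $\Gamma\times Q$ has a $t$-separated subset with at least $(\operatorname{diam}\Gamma/t)\,t^{-n}$ points. It follows that $\operatorname{diam}\Gamma\le C\theta$.

The continuous map $T(b)=h_Q(\xi,g_Q(y,b))$ on $Q$ therefore satisfies $|T(b)-b|\le L\operatorname{diam}\Gamma\le\frac14$, provided $\delta_*$ is small enough. For $b_*\in Q_*$, the map $b\mapsto b_*+b-T(b)$ sends $Q$ into itself. Brouwer's theorem gives a fixed point, at which $T(b)=b_*$.

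*Proof of (4.5).* Let $K=4(2L)^n$. By Markov's inequality, the set $\{\zeta:|h-\bar h|(\xi,\zeta)>Ke(\xi)\}$ has measure at most $1/K$. Its image under $h_Q(\xi,\cdot)$ has measure at most $L^n/K$, which is a quarter of the measure of $Q_*$. The same holds for $\xi'$.

Choose a point of $Q_*$ outside both images, and write it as $h_Q(\xi,\zeta)=h_Q(\xi',\zeta')$. Then

$$|\xi-\xi'|\le L|h_P(\xi,\zeta)-h_P(\xi',\zeta')|\le L\big(|\bar h_P(\xi)-\bar h_P(\xi')|+Ke(\xi)+Ke(\xi')\big).$$

*Proof of (4.4).* Let $Y,Y'$ be uniform on $\Omega$, with equal $P$-components and independent $Q$-components. Put $v=(\xi,\zeta)=g(Y)$ and $v'=(\xi',\zeta')=g(Y')$. Since $h_P(v)=h_P(v')$,

$$|\bar h_P(\xi)-\bar h_P(\xi')|\le|h-\bar h|(v)+|h-\bar h|(v').$$

Both $v$ and $v'$ have density $J\le L^d$. Taking expectations in (4.5) gives $\mathbb E|g_m(Y)-g_m(Y')|\le C\delta$. Jensen's inequality and summation over $m$ give (4.4).

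**Step 3.** We construct weights that compensate for distortions of the individual style blocks. To each probability measure $\sigma$ on a cube $\Omega_m$, $m\ge1$, we assign a function $w^\circ_\sigma$ on that cube with Lebesgue mean zero. These functions will satisfy

$$\|w^\circ_\sigma\|_\infty+\operatorname{Lip}(w^\circ_\sigma)\le C,\qquad\|w^\circ_\sigma-w^\circ_{\sigma'}\|_\infty\le C\,W_1(\sigma,\sigma'),\tag{4.6}$$

where $W_1$ is the Wasserstein distance. For all $v_0$ and all $\sigma_1,\dots,\sigma_M$, they will also satisfy

$$\int\rho(v_0,v_1,\dots,v_M)\prod_{m=1}^Me^{w^\circ_{\sigma_m}(v_m)}\sigma_m(dv_m)\ \le\ 1-\gamma\sum_{m=1}^M\|w^\circ_{\sigma_m}\|_\infty^2.\tag{4.7}$$

The constants in this step do not depend on $L$.

Let $\mu$ be Lebesgue measure on the cube. Let $\|\cdot\|$ be the norm of the Sobolev space $H^{d+1}(\Omega_m)$, which embeds in $C^1$, and let $\|\cdot\|_*$ be the dual norm. For a constant $\beta\ge1$ chosen below, let $w_\sigma$ maximize

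$$\Psi_\sigma(w)=\int w\,d\mu-\int e^w\,d\sigma+1-\frac{\|w\|^2}{2\beta}.$$

This is the regularized dual form of the Kullback–Leibler divergence used by Nguyen et al. (2010) and Glaser et al. (2021). It is continuous and strongly concave, so it has a unique maximizer.

Put $\eta_\sigma=e^{w_\sigma}\sigma-\mu$. The inequality $\Psi_\sigma(w_\sigma)\ge\Psi_\sigma(0)=0$ reads

$$\eta_\sigma(\Omega_m)-\int w_\sigma\,d\mu\le-\frac{\|w_\sigma\|^2}{2\beta}.\tag{4.8}$$

It implies $\|w_\sigma\|^2/(2\beta)\le\|w_\sigma\|+1$, and so $\|w_\sigma\|\le3\beta$. The first-order condition is $\int\chi\,d\eta_\sigma=-\langle w_\sigma,\chi\rangle/\beta$ for all $\chi$. Hence

$$\|\eta_\sigma\|_*=\|w_\sigma\|/\beta\le3.\tag{4.9}$$

Subtract the first-order conditions for $\sigma$ and $\sigma'$, and test with $\chi=w_\sigma-w_{\sigma'}$. Since the exponential is increasing,

$$\frac{\|\chi\|^2}\beta=\int\chi e^{w_{\sigma'}}d\sigma'-\int\chi e^{w_\sigma}d\sigma\le\int\chi e^{w_{\sigma'}}\,d(\sigma'-\sigma)\le C_\beta\|\chi\|\,W_1(\sigma,\sigma').$$

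Thus $w^\circ_\sigma=w_\sigma-\int w_\sigma\,d\mu$ satisfies (4.6).

For (4.7), abbreviate $w_m=w_{\sigma_m}$ and $\eta_m=\eta_{\sigma_m}$, and expand the product in

$$I=\int\rho(v_0,v_1,\dots,v_M)\prod_{m=1}^M(\mu+\eta_m)(dv_m).$$

By (3.1), the term containing no $\eta_m$ equals $1$, and the term containing $\eta_m$ alone equals $\eta_m(\Omega_m)$.

Let $r=M(d+1)$. Integrating one block at a time, and differentiating under the integral, bounds the term indexed by a set $S$ by $C\|\rho\|_{C^r}\prod_{m\in S}\|\eta_m\|_*$. By (4.9), the terms with $|S|\ge2$ sum to at most $K_0\sum_m\|\eta_m\|_*^2$, where $K_0$ *does not depend on $\beta$*.

Choose $\beta=\max(1,4K_0)$. Then (4.8) and (4.9) give

$$I-1-\sum_m\int w_m\,d\mu\le\sum_m\Big(-\frac1{2\beta}+\frac{K_0}{\beta^2}\Big)\|w_m\|^2\le-\sum_m\frac{\|w_m\|^2}{4\beta}.$$

The left side of (4.7) equals $I\exp(-\sum_m\int w_m\,d\mu)$. Since $I\le e^{I-1}$, it is at most $\exp(-\sum_m\|w_m\|^2/(4\beta))$. The exponent is bounded and $\|w^\circ_{\sigma_m}\|_\infty\le C\|w_m\|$, so (4.7) follows.

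**Step 4.** We bound the entropy gain by proving

$$-\int\rho\log J\ \ge\ \gamma\|\log J\|_2^2-C\delta.\tag{4.10}$$

For $y_0\in\Omega_0$, let $\sigma_m(y_0)$ be the law of $\bar g_m(y_0,Y_m)$ with $Y_m$ uniform. It is $L$-Lipschitz in $y_0$ with respect to $W_1$. Define

$$G(y_0,v_{1:M})=\sum_{m=1}^Mw^\circ_{\sigma_m(y_0)}(v_m),\qquad\omega(y_0)=\sum_{m=1}^M\|w^\circ_{\sigma_m(y_0)}\|_\infty^2,$$

and put $G_h(v)=G(h_0(v),v_{1:M})$. By (4.6), $G$ is Lipschitz in all its arguments, and it is bounded independently of $L$.

The weights have mean zero, so (3.1) gives $\int\rho(v)\,G(\bar h_0(v_0),v_{1:M})\,dv=0$. Therefore

$$\int\rho\,G_h\ge-C\delta.\tag{4.11}$$

Next, substitute $y=h(v)$ and use (4.4) to replace $g$ by $\bar g$:

$$\int\rho\,Je^{G_h}\le\int\rho(\bar g(y))\,e^{G(y_0,\bar g_{1:M}(y))}\,dy+C\delta\le1-\gamma\int\omega+C\delta.\tag{4.12}$$

For the last inequality, fix $y_0$. Then $\bar g_0$ is constant, and $\bar g_1,\dots,\bar g_M$ are independent with laws $\sigma_m(y_0)$. So (4.7) applies.

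With $\Lambda(t)=e^t-1-t$, we have the identity

$$-\log J=G_h+1-Je^{G_h}+\Lambda(\log J+G_h).$$

Moreover, $\Lambda(t)\ge\frac12t^2e^{-|t|}$ and $|\log J+G_h|\le d\log L+\sup|G|$. Integrate the identity against $\rho$, and use (4.11) and (4.12). This gives

$$-\int\rho\log J\ge\gamma\int\omega+\gamma\|\log J+G_h\|_2^2-C\delta.$$

Finally, $\|G_h\|_2^2\le ML^d\int\omega$, which proves (4.10). Together, (3.3), (4.3) and (4.10) give (4.1).

**Step 5.** We prove (4.2). Since $\operatorname{err}(\phi)\le M$, we may again assume $\delta\le\delta_*$. Fix $m\ge1$ with $d_m=1$, and write $\psi_a(t)=\bar h_m(a,t)$ for $a\in\Omega_0$.

*The map $\psi_a$ nearly preserves the uniform law.* Let $T$ be uniform on $[0,1]$, and let $F_a$ be the distribution function of $\psi_a(T)$. Put $D(a)=\int_0^1(F_a(y)-y)^2dy$. Let $\chi(a,\cdot)$ be the primitive of $y-F_a(y)$ with mean zero. Integration by parts gives $\mathbb E\chi(a,\psi_a(T))=D(a)$.

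We have $|\chi(a,\cdot)|\le D(a)^{1/2}$. Also, $\chi$ is jointly Lipschitz, because $\int|F_a-F_{a'}|\le L|a-a'|$. Consequently,

$$\int D\le\delta+\int\chi(v_0,h_m(v))\,dv=\delta+\int\chi(g_0(y),y_m)\,dy+\int\chi(v_0,h_m(v))(1-J(v))\,dv.$$

The first integral on the right vanishes if $g_0(y)$ is replaced by $\bar g_0(y_0)$, so it is at most $C\delta$ by (4.4). The second is at most $(\int D)^{1/2}\|J-1\|_2$. Since $|J-1|\le L^d|\log J|$, we obtain

$$\int D\le C\big(\delta+\|\log J\|_2^2\big).\tag{4.13}$$

*The map $\psi_a$ is nearly monotone.* By (4.5),

$$|t-t'|\le C\big(|\psi_a(t)-\psi_a(t')|+e(a,t)+e(a,t')\big).\tag{4.14}$$

Since $e\le\theta$, a small enough $\delta_*$ ensures $\psi_a(0)\ne\psi_a(1)$ for all $a$. The sign of the difference is constant in $a$ by continuity. Replacing $h_m$ by $1-h_m$ if necessary, assume $\psi_a(0)<\psi_a(1)$.

Suppose $t<t'$ but $\psi_a(t)\ge\psi_a(t')$. Moving $(t,t')$ continuously to $(0,1)$, we find an interval $[t_1,t_2]\supseteq[t,t']$ with $\psi_a(t_1)=\psi_a(t_2)$. By (4.14), $e(a,\cdot)\ge\gamma(t_2-t_1)$ at one endpoint. As $e$ is Lipschitz, its average over the interval is also at least $\gamma(t_2-t_1)$.

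Let $e_a^*$ be the uncentered Hardy–Littlewood maximal function of $e(a,\cdot)$. We have shown that $t'-t\le C\min\{e^*_a(t),e^*_a(t')\}$ for every such inverted pair. Hence

$$t-Ce_a^*(t)\le F_a(\psi_a(t)-)\le F_a(\psi_a(t))\le t+Ce_a^*(t).$$

*Combining the two bounds.* The randomized probability integral transform gives a uniform variable $U$ between $F_a(\psi_a(T)-)$ and $F_a(\psi_a(T))$, with $\psi_a(T)=F_a^{-1}(U)$ almost surely. Thus $|U-T|\le Ce_a^*(T)$.

Also, $\mathbb E(F_a^{-1}(U)-U)^2=D(a)$. Indeed, both sides equal the integral of $2|y-u|$ over the region between the diagonal and the graph of $F_a$. The $L^2$ maximal inequality and the boundedness of $e$ now yield

$$\mathbb E(\psi_a(T)-T)^2\le2D(a)+C\int_0^1e(a,t)\,dt.$$

Integrate over $a$, and use (4.13) and $\|h_m-\bar h_m\|_2^2\le\delta$. This gives $\|h_m-v_m\|_2^2\le C(\delta+\|\log J\|_2^2)$. Since $\rho$ is bounded, (4.2) follows from (4.3).

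**Step 6.** Let $\lambda>\lambda_0$. Separating encoders have loss $\tau$, so by (4.1) they are minimizers. Claim 2 then follows from (4.1) and (4.2).

Conversely, every minimizer has $\mathcal A=0$ and $J=1$ almost everywhere. By (4.3), $h=\bar h$. By (4.5) with $m=0$, the map $\bar h_0$ is injective. Since $h$ is a homeomorphism of $\Omega$, the maps $\bar h_0$ and $\bar h_m(v_0,\cdot)$ are homeomorphisms of their cubes.

As $h$ preserves Lebesgue measure, so does $\bar h_0$. Conditioning on $v_0$ shows that $\bar h_m(v_0,\cdot)$ does too, for almost every $v_0$ and then for every $v_0$ by continuity. Thus $\phi$ is separating. ∎

**Discussion of Thm. 4.1.** Assumption $B_2$ covers normalizing flows with Lipschitz constraints, including piecewise linear ones. The class of all $L$-bi-Lipschitz bijections satisfies it for large $L$, since it then contains $R\circ f^{-1}$. Style blocks may have any dimension, and each scalar block obeys (3.2) whatever the dimensions of the others.

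*The exponent is optimal.* Let $h$ be the identity except for one scalar style, where $h_m=v_m+t\,v_m(1-v_m)$. For small $t$, the excess loss is $t^2/6+O(t^4)$ and $\operatorname{err}=t^2/30$. So the root-mean-square error $O(\sqrt\varepsilon)$ cannot be improved.

*Weak dependence needs only a small weight.* Suppose $t=2\|\rho-1\|_{C^r}\in(0,1]$, and write $\rho=(1-t)+t\rho_1$. Then $\rho_1$ satisfies (3.1), $\rho_1\ge\frac12$ and $\|\rho_1\|_{C^r}\le\frac32$. Steps 3 and 4 use nothing else about the density, so (4.10) holds for $\rho_1$. Also, $\int J=1$ gives $-\int\log J=\int\Lambda(\log J)\ge\gamma\|\log J\|_2^2$. Averaging the two inequalities shows that one may take

$$\lambda_0=C'\|\rho-1\|_{C^r},$$

including when $\rho\equiv1$. Here $C'$ depends only on the dimensions, the bi-Lipschitz constant of $h$, and the constant in (4.3). In particular, the original weight $\lambda=1$ suffices when the styles are close to conditionally independent.

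Stability also gives a statistical guarantee. Let one sample consist of $x=f(z)$ with $z\sim q$, and one pair $(\tilde x^m,\tilde x'^m)$ from each $p^{(m)}$. With $\operatorname{Jac}$ the absolute Jacobian determinant on $\mathcal X$, define

$$\ell_\phi=\lambda\sum_m|\phi_m(\tilde x^m)-\phi_m(\tilde x'^m)|-\log\operatorname{Jac}\phi(x).$$

**Corollary 4.2 (Finite samples).** *In Thm. 4.1, let $\mathcal F$ be finite and $\lambda>\lambda_0$. Let $\hat\phi$ minimize the average of $\ell_\phi$ over $n$ independent samples. With probability at least $1-\alpha$,*

$$\mathcal A(\hat\phi)+\operatorname{err}(\hat\phi)\le C_\lambda\frac{\log(|\mathcal F|/\alpha)}n.$$

**Proof.** Let $\phi^*\in\mathcal F$ be separating. The variable $\ell_\phi-\ell_{\phi^*}$ is almost surely the alignment part of $\ell_\phi$ minus $\log J(R(z))$. It is bounded and has mean $\Delta_\phi=\mathcal L_\lambda(\phi)-\tau$. By (4.1), its second moment is at most $C_\lambda\Delta_\phi$.

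Put $t=\log(|\mathcal F|/\alpha)/n$. By Bernstein's inequality and a union bound, with probability at least $1-\alpha$ its empirical mean is at least $\Delta_\phi-\sqrt{C_\lambda\Delta_\phi t}-C_\lambda t$ for every $\phi$. For $\hat\phi$ this empirical mean is nonpositive, so $\Delta_{\hat\phi}\le C_\lambda t$. Apply claim 2 of Thm. 4.1. ∎

### 4.2 Unbounded latents and smooth encoders

Compactness and Lipschitz bounds serve to control the conflict between the two terms. They can be dropped if there is no conflict, or if alignment is a hard constraint. Recall that a map is *proper* if preimages of compact sets are compact.

**Theorem 4.3 (Open latent spaces).** *Let $\mathcal Z$ be open and possibly unbounded. Assume that $p$ is continuous and positive, each $k_m$ is continuous with $k_m(s\mid s)>0$, and $R$ is a $C^1$ diffeomorphism onto $\Omega$.*

1. *Suppose $\tau<\infty$. Among $C^1$ diffeomorphisms $\mathcal X\to\Omega$ with $\mathcal A=0$, the maximizers of $H_q$ are exactly the separating ones.*
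2. *Suppose the styles are conditionally independent given the content under $q$, and let $\lambda>0$. Among proper $C^1$ maps $\mathcal X\to\Omega$, the minimizers of $\mathcal L_\lambda$ are exactly the separating ones. If $d_0=\dots=d_M=1$, properness can be omitted.*

**Proof. Step 1.** The density of $(a,b,b')$ from the proof of Thm. 4.1 is positive on a neighborhood of $\{b=b'\}$. So if $\mathcal A(\phi)=0$, each $\phi_m\circ f$ is locally constant in the unshared blocks. Boxes are connected, and therefore

$$h(v)=\big(h_0(v_0),h_1(v_0,v_1),\dots,h_M(v_0,v_M)\big).$$

In particular, $J=\prod_mJ_m$ with $J_m=|\det\partial h_m/\partial v_m|$.

**Step 2.** Suppose that $h$ is also a diffeomorphism, and fix $y_0$. The sets $h(\{v_0\}\times\Omega_{1:M})$ with $h_0(v_0)=y_0$ form a relatively open partition of the connected set $\{y_0\}\times\Omega_{1:M}$. So there is exactly one such $v_0$. Hence $h_0$ and all $h_m(v_0,\cdot)$ are diffeomorphisms of their cubes, and $\int J_m=1$.

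By (3.1) and Jensen's inequality,

$$H_q(\phi)=-\tau+\sum_m\int\log J_m\le-\tau.$$

Equality holds exactly when every $J_m\equiv1$. This proves claim 1.

**Step 3.** Now let $\rho\equiv1$. The loss is nonnegative, and it vanishes for separating encoders. So every minimizer has $\mathcal A=0$, and its map $h$ sends Lebesgue measure to itself. For each closed ball $B\subset\Omega$,

$$\operatorname{vol}B\le\operatorname{vol}h^{-1}(h(B))=\operatorname{vol}h(B)\le\int_BJ.$$

Thus $J\ge1$, and $h$ is a local diffeomorphism. If $h$ is proper, it is a covering map of the simply connected cube, hence a diffeomorphism. Step 2 then applies.

If all blocks are scalar, $J\ge1$ makes $h_0$ and each $h_m(v_0,\cdot)$ strictly monotone. Uniformity forces $h_0\in\{v_0,1-v_0\}$. Conditioning on $v_0$ and using continuity then forces $h_m\in\{v_m,1-v_m\}$. ∎

### 4.3 Causal interpretation: style or exogenous variable?

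In the causal model of Eastwood et al., $s_m=f_m(c,u_m)$ with $c,u_1,\dots,u_M$ independent. The styles are then conditionally independent under both $p$ and $\tilde p$, so Thm. 4.3 applies with their weight $\lambda=1$.

Call a scalar mechanism *monotone* if $f_m$ is continuous and strictly increasing in $u_m$, with $u_m$ independent of $c$. We parametrize $u_m$ to be uniform on $(0,1)$.

**Theorem 4.4 (What a style space recovers).** *In the setting of Thm. 4.1 or 4.3, let $\phi$ be separating and $d_m=1$. Evaluate $\phi_m$ at $x=f(z)$.*

1. *$\phi_m(x)$ is a function of $s_m$ alone if and only if $s_m$ is independent of $c$ under $q$.*
2. *If $q=p$ and the mechanism is monotone, then $\phi_m(x)=u_m$ or $\phi_m(x)=1-u_m$, whatever the augmentations.*
3. *Let $q=\tilde p$ and $\mathcal Z_m=\mathbb R$, and let the mechanism be monotone. Suppose $\tilde s_m=s_m+\nu$, where the independent shift $\nu$ has a continuous symmetric density that is positive at $0$. Then $\phi_m(x)$ is a function of $u_m$ alone if and only if*
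$$f_m(c,u)=a(c)+b(u)\quad\text{for some functions }a,b.$$

*In claims 1 and 3, the function is invertible whenever it exists.*

**Proof. Step 1.** By (3.2), we may assume $\phi_m(x)=R_m(c,s_m)$. Claim 1 holds because $R_m(c,\cdot)$ is the conditional distribution function under $q$. For $q=p$, monotonicity gives $R_m(c,f_m(c,u))=u$, which is claim 2. Invertibility follows from the strict monotonicity of $R_m(c,\cdot)$ and $f_m(c,\cdot)$.

**Step 2.** For claim 3, let $F_\nu$ be the distribution function of $\nu$. Then

$$R_m(c,f_m(c,u))=\int_0^1F_\nu\big(f_m(c,u)-f_m(c,u')\big)\,du'.\tag{4.15}$$

If the mechanism is additive, $a(c)$ cancels and (4.15) depends on $u$ only.

**Step 3.** Conversely, suppose (4.15) does not depend on $c$. Fix $c,c'$, and put $D(u)=f_m(c,u)-f_m(c',u)$ and

$$E(u,u')=F_\nu\big(f_m(c,u)-f_m(c,u')\big)-F_\nu\big(f_m(c',u)-f_m(c',u')\big).$$

By assumption, $\int E(u,u')\,du'=0$ for every $u$. Symmetry of $\nu$ gives $E(u',u)=-E(u,u')$. Hence

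$$\iint\big(\arctan D(u)-\arctan D(u')\big)E(u,u')\,du\,du'=0.$$

The two arguments of $F_\nu$ in $E$ differ by $D(u)-D(u')$. So the integrand is nonnegative, and by continuity it vanishes everywhere.

For $u'$ near $u$, both arguments lie in an interval around $0$ on which $F_\nu$ is strictly increasing. This forces $D(u')=D(u)$. Thus $D$ is locally constant, hence constant. Taking $b=f_m(c',\cdot)$ for one fixed $c'$ gives the additive form. ∎

**Discussion of Thm. 4.4.** Claim 1 and Thm. 4.1 give the conclusion of Eastwood et al. under a condition weaker than $A_2$. Each augmented style need only be independent of the content *by itself*, and this condition is necessary.

Claim 3 shows that their hypothesis about exogenous variables is false in general. For instance, let $s_m=\sigma(c)\,\xi$ with $\sigma>0$ smooth and nonconstant, and with $\xi,\nu$ standard normal. Writing $\Phi$ for the normal distribution function, the learned coordinate is

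$$\Phi\Big(\sigma(c)\,\xi\big/\sqrt{\sigma(c)^2+1}\Big)$$

up to reflection, and it varies with $c$ for fixed $\xi\neq0$. Claim 2 removes this dependence by computing the entropy on unaugmented observations.

## 5 Counterexamples

### 5.1 Unrestricted encoders: No finite weight suffices

Neither injectivity nor the uniform bound on distortion can simply be deleted from $B_2$.

**Proposition 5.1.** *Assume $B_1$ and $\tau>0$, and fix $\lambda>0$. The infimum of $\mathcal L_\lambda$ is $0$ over Lipschitz encoders with $\mathcal A=0$. It is also $0$ over bi-Lipschitz bijections with unrestricted constant. So separating encoders are not minimizers in either class.*

**Proof.** The loss is nonnegative. Let $T_N:\Omega\to\Omega$ fix $v_0$ and apply to each style coordinate the continuous zigzag map with $N$ linear branches onto $[0,1]$. The corresponding encoder has $\mathcal A=0$. The density $\rho_N$ of its output at $(v_0,y)$ is a Riemann sum for $\int\rho(v_0,v_{1:M})\,dv_{1:M}=1$. Hence $\rho_N\to1$ uniformly, and the entropy tends to $0$.

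For the second class, let $S$ and $S_N$ be the Rosenblatt maps of $\rho$ and $\rho_N$. Then $S_N$ tends uniformly to the identity, and $S_N\circ T_N\circ S^{-1}$ preserves Lebesgue measure. In dimension $d\ge2$, every measure-preserving map of the cube is an $L^1$ limit of volume-preserving diffeomorphisms of the cube (Brenier and Gangbo, 2003).

Composing such approximations with $S$ gives diffeomorphisms $h_N$ with entropy $0$ and $\int|h_N-T_N|\to0$. Each view has a bounded density, so their alignment losses tend to $0$. ∎

A positive threshold $\lambda_0$ is also needed. The encoder $S\circ R\circ f^{-1}$ has entropy $0$, so for small $\lambda$ its loss is below $\tau$.

### 5.2 Non-proper encoders: Content can leak into style

Properness cannot be omitted from Thm. 4.3 in general, even under joint independence.

**Example 5.2.** Let $f$ be the identity, $c=(t,\alpha)\in(0,1)\times\mathbb R$ and $s\in(0,1)$. Put $\ell(\alpha)=1/(1+e^{-\alpha})$ and $w(\alpha)=\ell(\alpha+1)-\ell(\alpha)$. Take $t,\alpha,s$ independent, with $t$ and $s$ uniform and $\alpha$ of density $w$. The augmentation redraws $s$ uniformly. Define

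$$\phi_0=\Big(\Phi\big(\sqrt{-2\log t}\,\cos2\pi\alpha\big),\ \Phi\big(\sqrt{-2\log t}\,\sin2\pi\alpha\big)\Big),\qquad\phi_1=\ell(\alpha)+s\,w(\alpha).$$

Since $\sum_{j\in\mathbb Z}w(\alpha+j)=1$, the variable $\alpha\bmod1$ is uniform. So $\phi_0$ is uniform by the Box–Muller formula.

Given $t$ and $\alpha\bmod1=a$, the variable $\phi_1$ falls in $(\ell(a+j),\ell(a+j+1))$ with probability equal to the length of that interval, and is uniform on it. Hence $\phi$ is uniform on $(0,1)^3$. It is also smooth and exactly aligned, so it minimizes (2.1). Yet $\phi_0$ is periodic in $\alpha$, and $\phi_1$ depends on the content.

This example satisfies $A_1$–$A_3$. It shows that the step from uniformity to invertibility in the proof of Eastwood et al. needs an additional hypothesis, which Thm. 4.3 supplies.

## 6 Related Work

**Table 1: Comparison with the closest identifiability results.**

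| Result | Encoders | Dependent styles | Content removed from style | Approximate minimizers |
|---|---|---|---|---|
| Eastwood et al. (2023) | smooth | ✗ | under independence | ✗ |
| Yao et al. (2024) | smooth | ✓ | under independence | ✗ |
| Thm. 4.1 | bi-Lipschitz bijections | ✓ | ✓, as conditional ranks | ✓ |

**Identifiability from multiple views.** Shared latents are known to be block-identifiable under dependence (von Kügelgen et al., 2021; Daunhawer et al., 2023; Yao et al., 2024, 2025; Vo et al., 2026). In our model, these results concern the blocks $c$ and $(c,s_m)$, from which conditional ranks could be computed in a second stage. To isolate non-shared components, Lyu et al. (2022) and Yao et al. (2024) assume independence. Yao et al. (2024) also point out that uniformity conflicts with disentangling dependent latents, and avoid the conflict by applying the entropy to auxiliary projections. Träuble et al. (2021) study a related conflict for factorized priors. Thm. 4.1 determines the minimizers when the conflict is left in the objective.

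**Dependent style and exogenous variables.** Timilsina et al. (2026) allow dependent content and style in multi-domain data by imposing orthogonality on the generator's Jacobian. We impose no such structure on $f$. The identification of monotone exogenous noise with a conditional rank is classical (Matzkin, 2003; see also Nasr-Esfahany et al., 2023). The scalar rigidity behind (3.2) is used by Brehmer et al. (2022) and Eastwood et al. (2023). The symmetrization in Thm. 4.4 is in the spirit of uniqueness arguments for nonlocal fronts that pass to the inverse function (Alberti and Bellettini, 1998).

**Imperfect alignment.** Gilligan-Lee et al. (2026) bound what an imperfectly aligned encoder can retain about partially preserved factors, without characterizing minimizers. Klindt et al. (2026) prove approximate linear identifiability in a Gaussian latent model. Our stability bound is nonparametric and concerns individual styles with arbitrary smooth dependence.

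## 7 Conclusion

Structured augmentations and joint entropy maximization separate content and styles without independence. For bi-Lipschitz bijective encoders, a finite alignment weight gives exact separation, and approximate minimizers are accurate with the optimal exponent. Scalar style spaces contain conditional ranks. For monotone mechanisms, these are the exogenous variables when the entropy uses unaugmented data. With symmetrically shifted views, they identify the exogenous variables exactly when the noise is additive.

Our finite-weight result for conditionally dependent styles assumes a compact latent box, and its constants depend on the dimension. Unbounded latents in that regime, the exact threshold $\lambda_0$, and asymmetric shifts are left open.
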